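# Random Samples Freeze the Propp-Wilson Algorithm for Monotone Classifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of drawing a uniformly random monotone classification of $n$ data points with two attributes. Soons and Feelders use the Propp-Wilson algorithm for this purpose, and we ask how long it runs when the points are a random sample. On a complete grid the running time is known to be polynomial. We show that on a random sample it is not. For independent continuous attributes and any fixed number of classes it is at least $\exp(n^{1/50-o(1)})$, and for two classes it is at most $\exp(n^{1/4+o(1)})$. It remains superpolynomial for up to $n/\mathrm{polylog}(n)$ classes, and so does the mixing time of any chain that changes few labels per step. A stretched exponential lower bound also holds for correlated normal attributes. The cause is that the sample is full of traps: from any starting point, a binary class boundary moves only a polylogarithmic distance in polynomial time.

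**Keywords:** Monotone classification, coupling from the past, random orders, mixing time.

## 1 Introduction

To test a learning algorithm that exploits monotonicity, one needs data with monotone labels. Soons and Feelders [17] produce such data by drawing points from a bivariate normal distribution and then drawing a monotone classification of them uniformly at random. For the second step they give an instance of the Propp-Wilson algorithm [15] that changes one label at a time. They establish its correctness, but do not analyze its running time.

The extreme cases are understood. On a complete matrix order, monotone classifications are lattice paths or lozenge tilings, and the chain mixes in polynomial time [11, 16, 18]. If the order consists of one large antichain on top of another, the binary chain has an obvious bottleneck. A random sample looks much more like the first case, so one might expect the algorithm to be fast on it. We show that it is slow. Our main results are:

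1. For independent attributes and $k$ classes, the class boundaries move only $k\cdot\mathrm{polylog}(nT)$ interpoint distances in $T$ steps, whatever the starting classification (Theorem 1).
2. For independent attributes and fixed $k$, the running time is at least $\exp(n^{1/50-o(1)})$. It is superpolynomial for all $k\le n/\mathrm{polylog}(n)$, and other local chains also mix slowly (Theorem 2).
3. For every nondegenerate bivariate normal distribution and $k\le n^{1/6}$, the running time is at least $\exp(n^{1/75-o(1)})$ (Theorem 3).
4. For independent attributes and $k=2$, it is at most $\exp(n^{1/4+o(1)})$ (Theorem 4). This is far below the number of states, which is $\exp(\Theta(\sqrt n))$ [10].

The closest earlier work is in statistical physics, where a class boundary would be called a directed polymer in a random medium. Heuristic and numerical studies predict that such a polymer meets barriers of the order of the cube root of its length [8, 9, 12]. This suggests a binary running time of $\exp(n^{1/6+o(1)})$. Franz and Mulet [7] observe slow relaxation in simulations of a different local chain on increasing subsequences. We know of no earlier proof of slow mixing on random two-dimensional orders, and no exact solution of this model is available.

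We borrow the dyadic straightness argument of Newman [13], the idea of Newman and Piza [14] that a confined path must have a fluctuating weight, and the coupling lemma of Chatterjee [4]. Our traps play the role of the blocking surfaces used in [6] for interfaces without thermal noise. Traps are introduced in section 3 and applied in section 4. The longer proofs are in the appendices.

## 2 Preliminaries

Let $X$ be a set of $n$ points $x=(x^1,x^2)$, ordered coordinatewise. A monotone classification $f:X\to\{1,\dots,k\}$, with $k\ge 2$, corresponds to the nested lower sets $L_i=\{x:f(x)\le i\}$. We put $L_0=\varnothing$. For a finite set $A$, let $N(A)$ be its number of lower sets, which is also its number of antichains. The four open quadrants at a point $z$ are denoted by $NE(z)$, $NW(z)$, $SW(z)$ and $SE(z)$.

One step of the chain of [17] picks $x\in X$ uniformly and tosses a fair coin. Depending on the coin, it raises or lowers the label of $x$ by one, provided the result is a monotone classification. The uniform distribution $\pi$ is stationary, and chains driven by the same random choices preserve their order [17, Proposition 4]. The *top* chain starts with all labels equal to $k$, and the *bottom* chain with all labels equal to 1.

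Let $T^*$ be the least $T$ for which these two chains, started at time $-T$, agree at time 0. With the usual doubling of $T$, the algorithm makes $\Theta(T^*)$ updates. Note that $P(T^*\le T)$ is the probability that the two chains agree after $T$ forward steps.

Throughout, $n$ is large and
$$\lambda=(\ln n)^2 .$$
An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$, uniformly in the other parameters. In the theorems, "w.o.p." refers to the sample, and the other probabilities refer to the chain.

If the attributes are independent and continuous, we may take $X$ to be uniform on $[0,\sqrt n]^2$, since increasing transformations of the attributes preserve the order. A Poisson process with expected size $n$ has exactly $n$ points with probability at least $1/(3\sqrt n)$. Hence it suffices to prove statements that hold w.o.p. for the Poisson process.

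We use two inequalities for finite distributive lattices [1, Chapter 6]. *Daykin's inequality* states that $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$ for all subsets $\mathcal A,\mathcal B$, where $\mathcal A\vee\mathcal B$ and $\mathcal A\wedge\mathcal B$ are the sets of pairwise joins and meets. The *FKG inequality* implies that an increasing and a decreasing function have nonpositive covariance under the uniform distribution.

## 3 Traps

Let $Y$ be a lower set of a finite order $A$, and let $B\ge\lambda^2$. A lower set of $Y$ is an *exit* if it differs in at most $B/\lambda$ points from some lower set of $A$ that is not contained in $Y$. We call $Y$ a *trap of depth $B$* for $A$ if at most a fraction $e^{-B}$ of its lower sets are exits.

Our central result is that a random sample has a deep trap close to its lower left corner. The proof is given in Appendix A.

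**Proposition 1.** *Let $B\ge\lambda^2$ and $w=B^{25}\lambda^{74}\le\sqrt n$. Let $\Pi$ be a Poisson process of intensity one on $Q=[0,a_1]\times[0,a_2]$, where $a_1,a_2\le n$, and let*
$$\Gamma=\{x\in Q: x^1x^2\le w^2/16\}.$$
*W.o.p. there is a set $Y\subseteq\Pi\cap\Gamma$ that is a trap of depth $B$ for every finite $A\subseteq Q$ with $A\cap\Gamma=\Pi\cap\Gamma$.*

A trap holds back a class boundary as long as the boundary below it does not interfere.

**Proposition 2.** *Let $U$ be an upper set of $X$, and let $Y$ be a trap of depth $B$ for $U$. Start the chain in a state with $L_i\cap U=\varnothing$. The probability that $L_{i-1}$ avoids $U$ throughout the first $T$ steps, and yet $L_i\cap U\not\subseteq Y$ at one of them, is at most $Te^{-B}$.*

*Proof.* Run the binary chain on $Y$ with the same random choices, ignoring points outside $Y$, and start it in a uniform lower set $L'$. It stays uniform, so it is in an exit before one of the first $T$ steps with probability at most $Te^{-B}$. We check that a step preserves $L_i\cap U\subseteq L'$ if $L'$ is not an exit and $L_{i-1}$ avoids $U$.

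Suppose a point $x\in L_i$ is removed from $L'$. Then $x$ is maximal in $L'$, and hence in $L_i$, because $U$ is an upper set. Its label is $i$, so it is removed from $L_i$ as well.

Suppose a point $x\in U$ is added to $L_i$. Then $L'\cup\{x\}$ is a lower set of $U$. Since $L'$ is not an exit, we have $x\in Y$, and so $x$ belongs to $L'$ after the step. $\square$

## 4 The Running Time

### 4.1 Independent Attributes

In this section $X$ is a uniform sample from $[0,\sqrt n]^2$, so neighboring points are at a distance of order one.

**Theorem 1.** *Let $B\ge\lambda^2$ and $w=B^{25}\lambda^{74}\le\sqrt n$. W.o.p. the following holds for all $i<k$, all $T$, every integer point $z$ of the square, and every starting classification. If all labels in $NE(z)$ initially exceed $i$, then with probability at least $1-iTe^{-B}$ all labels in $NE(z+(iw,iw))$ exceed $i$ throughout the first $T$ steps.*

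*Proof.* Put $U_j=X\cap NE(z+(jw,jw))$. Only polynomially many of these quadrants meet the square. By Proposition 1, w.o.p. each $U_j$ has a trap of depth $B$ that is disjoint from $U_{j+1}$. Apply Proposition 2 for $j=1,\dots,i$. If $L_{j-1}$ avoids $U_{j-1}$ throughout, then $L_j$ avoids $U_j$ throughout, except with probability $Te^{-B}$. $\square$

The mirror image of this statement bounds movement in the other direction. Taking $B=\lambda^2+2\ln T$ gives the first result announced in the introduction.

Theorem 1 says nothing about coalescence when $k\ge\sqrt n$. To cover that range too, we show that a uniform classification does not fit in the trap at the origin.

**Theorem 2.** *Suppose $\mu=n/(k+\sqrt n)\ge\lambda^{125}$, and put $B=\mu^{1/25}\lambda^{-3}$. W.o.p. the following hold for all $T$.*

1. *$P(T^*\le T)\le Te^{-B}+e^{-\mu/10}$.*
2. *Consider any Markov chain with stationary distribution $\pi$ that changes at most $B/\lambda$ labels per step. From some starting state, its total variation distance from $\pi$ after $T$ steps is at least $1-Te^{-B}-e^{-\mu/10}$.*

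For fixed $k$ we have $B=n^{1/50-o(1)}$. In the whole range we have $B\ge(\ln n)^4$, so the running time is superpolynomial.

*Proof.* Apply Proposition 1 to the whole square, with $w=\mu/\lambda$. Let $Y$ be the trap, and let $W$ be the set of classifications with $L_1\subseteq Y$. We first show that $\pi(W)\le e^{-\mu/10}$.

The region $\Gamma$ is covered by at most $2\ln n$ rectangles, with widths $2^{-j}\sqrt n$ and areas at most $w^2/8$. By Propositions 3 and 4 in Appendix A, the points in each of them have at most $e^w$ lower sets. Hence $\ln N(Y)\le2\mu/\ln n$.

Let $\Omega(j)$ be the number of monotone classifications of $X$ with $j$ available labels. This sequence is log-concave [3]. Indeed, Daykin's inequality for the label ranges $\{1,\dots,j+1\}$ and $\{2,\dots,j\}$ gives $\Omega(j+1)\Omega(j-1)\le\Omega(j)^2$.

Let $h(x)$ be the size of the longest chain ending in $x$, and let $h=\max_x h(x)$. The expected number of chains of size $j$ is at most $(e^2n/j^2)^j$, so $h\le3\sqrt n$ w.o.p. For monotone $f$ and arbitrary $\beta\in\{0,1\}^X$, the function $2f(x)+2h(x)-\beta(x)$ is monotone and determines both $f$ and $\beta$. Thus $\Omega(2k+2h)\ge2^n\Omega(k)$, and log-concavity gives
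$$\ln\frac{\Omega(k)}{\Omega(k-1)}\ge\frac{n\ln2}{k+2h}\ge\frac\mu9 .$$
Therefore $\pi(W)\le N(Y)\,\Omega(k-1)/\Omega(k)\le e^{-\mu/10}$.

By Proposition 2 with $U=X$ and $i=1$, the top chain leaves $W$ within $T$ steps with probability at most $Te^{-B}$. If it has met the bottom chain, it also agrees with a coupled chain started from $\pi$. This proves the first statement.

For the second, note that the exits form an increasing family among the lower sets of $Y$. The number of classifications with $L_1=L$ is decreasing in $L$. By the FKG inequality, $\pi(L_1\text{ is an exit}\mid W)\le e^{-B}$. Start the given chain from $\pi(\cdot\mid W)$. Its distribution is at all times bounded by $\pi/\pi(W)$, and it can leave $W$ only from a state whose $L_1$ is an exit. So it is in $W$ after $T$ steps with probability at least $1-Te^{-B}$. The same then holds for some fixed starting state. $\square$

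### 4.2 Correlated Attributes

The experiments in [17] vary the correlation between the attributes. This does not remove the traps, because a trap lies so close to two axis-parallel lines that the density on it is almost a product.

**Theorem 3.** *Let $X$ be drawn from a fixed nondegenerate bivariate normal distribution, let $k\le n^{1/6}$, and put $B=n^{1/75}\lambda^{-3}$. W.o.p., $P(T^*\le T)\le2kTe^{-B}$ for all $T$.*

*Proof.* Here $w=n^{1/3}/\lambda$. Standardize the attributes, let $p$ be the density, and consider the Poisson process with intensity $np$. For $z\in[-1,0]^2$ and $y^1,y^2\ge0$ we can write
$$p(z+y)=p(z)\,q_1(y^1)\,q_2(y^2)\,e^{\kappa y^1y^2},\qquad q_j(s)=e^{-\alpha s^2-\beta_js},$$
where $\alpha>0$ and $\kappa$ are constants and the $\beta_j$ are bounded. The substitution $v^j=\sqrt{np(z)}\int_0^{y^j}q_j$ preserves the order and maps $NE(z)$ onto a rectangle with sides $O(\sqrt n)$. The intensity becomes $g=e^{\kappa y^1y^2}$, and $v^j\ge c\sqrt n\min(y^j,1)$ for a constant $c>0$.

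Put $\varepsilon=w^2/(c^2n)$. On the region $\Gamma$ of this rectangle we have $\min(y^1,1)\min(y^2,1)\le\varepsilon<1$, and hence $y^1y^2\le\varepsilon(1+y^1+y^2)$. The area of $\Gamma$ is $O(w^2\ln n)$. So the part of $\int_\Gamma(g-1)^2\,dv$ with $y^1+y^2\le\lambda$ is $O(\varepsilon^2\lambda^2w^2\ln n)=o(1)$. The remaining part is $o(1)$ by the Gaussian decay of $q_1q_2$.

The likelihood ratio of intensity $g$ against intensity one on $\Gamma$ has second moment $\exp\int_\Gamma(g-1)^2=O(1)$. The event in Proposition 1 depends only on the points in $\Gamma$, so by the Cauchy-Schwarz inequality it still holds w.o.p. Thus $X\cap NE(z)$ has a trap of depth $B$ that avoids $NE(z+(\gamma,\gamma))$, where $\gamma=w/(c\sqrt n)$.

Now $k\gamma=o(1)$. Repeat the proof of Theorem 1 with the corners $(-1+j\gamma,-1+j\gamma)$. Except with probability $kTe^{-B}$, the top chain keeps label $k$ on $NE(-\frac12,-\frac12)$ for $T$ steps. By symmetry, the bottom chain keeps label 1 on $SW(\frac12,\frac12)$, with the same exception. W.o.p. some point of $X$ lies in both quadrants. $\square$

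### 4.3 An Upper Bound for Binary Classification

**Theorem 4.** *For independent continuous attributes and $k=2$, w.o.p. the expected value of $T^*$ is at most $\exp(O(\lambda n^{1/4}))$.*

The proof, given in Appendix B, splits the boundary recursively at the point where it crosses the diagonal.

## 5 Conclusion

We have shown that the irregularity of a random sample turns the polynomial running time on a grid into a stretched exponential one. The obstruction is local, so it survives correlation between the attributes, a large number of classes, and a change of update rule. For two classes and two attributes it can be avoided: the counting recursion of [17] gives the conditional probabilities needed to draw the labels one by one in polynomial time.

Our bounds are asymptotic and say nothing about samples of a few hundred points. The exponents $1/50$ and $1/4$ do not match, and the predicted value $1/6$ remains unproved. We have not treated three or more attributes, or matrix orders in which a constant fraction of the cells is observed.

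## Appendix A

This appendix contains the proof of Proposition 1. We first show that the number of boundaries through a point of the diagonal of a square falls sharply somewhere on the way to the center. We then join many such places into a trap.

Let $\Pi$ be a Poisson process of intensity one. For a region $Q$, write $N(Q)=N(\Pi\cap Q)$ and $F(Q)=\ln N(Q)$. For a rectangle, the law of $F(Q)$ depends only on the area. Let $G(\tau)$ be its mean when the area is $\tau^2$.

**Proposition 3.** *The function $G$ is nondecreasing and superadditive, and $0.4(\tau-1)\le G(\tau)\le2\tau$. For $\tau'\le\tau$ we have $G(\tau)-G(\tau')\le4(\tau-\tau')$.*

*Proof.* Adding points cannot decrease $N$, and $N$ is multiplicative over mutually incomparable sets. Placing two squares along the antidiagonal gives superadditivity. The lower bound then follows from $G(1)\ge(1-1/e)\ln2>0.4$. The expected number of antichains is $\sum_j\tau^{2j}/j!^2\le e^{2\tau}$, which gives the upper bound.

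Shearer's inequality [5] implies that if each coordinate of a random vector is retained with probability $\theta$, then the expected entropy of the retained part is at least $\theta$ times the total entropy. Apply this to the indicator vector of a uniform lower set, with $\theta=(\tau'/\tau)^2$. We obtain $G(\tau')\ge\theta G(\tau)$, so $G(\tau)-G(\tau')\le2\tau(1-\theta)\le4(\tau-\tau')$. $\square$

We now work in the square $[0,\sigma]^2$, where $\lambda^{100}\le\sigma\le\sqrt n$.

**Proposition 4.** *W.o.p. the following event $\mathcal E$ holds. The square contains at most $2n$ points, and every rectangle $Q$ in it, of area $\tau^2$ and with any part of its boundary included, satisfies*
$$|F(Q)-G(\tau)|\le\lambda(1+\sqrt\tau).$$

*Proof.* Let $Z$ be the binary logarithm of the number of traces of a fixed family of sets on a sample of independent points. Boucheron, Lugosi and Massart [2] prove that
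$$P(|Z-EZ|\ge u)\le2\exp\big(-u^2/(2EZ+2u/3)\big).$$
We take the family of lower sets of $Q$. The bound extends to $\Pi$ by a limit, using many independent variables that are each a uniform point with small probability and otherwise a dummy. Since $EZ\le3\tau$, a fixed rectangle violates half the stated tolerance with probability $e^{-\Omega(\lambda)}$.

Take a union bound over the rectangles of a grid with mesh $\sigma/n^2$. Every rectangle lies between two grid rectangles, the inner one possibly empty, whose areas differ by $O(1/n)$. Monotonicity of $F$ and Proposition 3 complete the proof. The bound on the number of points is a Poisson tail estimate. $\square$

Write $NW(t)$ for the part of $NW(t,t)$ in the square, and similarly for the other quadrants. A lower set that contains $SW(t)$ and avoids $NE(t)$ is given by a free choice of lower sets in the other two blocks. So the number of these lower sets is $e^{H(t)}$, where
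$$H(t)=F(NW(t))+F(SE(t)).$$
We study $H$ on the interval $I=[\sigma/2-2R,\ \sigma/2-R]$, with the parameters
$$R=\lambda\sigma^{3/4},\qquad \ell=\sigma^{2/5}\lambda^{-8},\qquad r=16\lambda\ell^{3/4}=16\sigma^{3/10}\lambda^{-5}.$$
For $t\in I$, define the *tube*
$$K(t)=\{x\in NW(t):\ x^2-x^1\le\ell,\ |x^1+x^2-2t|<r\}.$$
Its area is at most $\ell r$. Call an antichain of $NW(t)$ *regular* if it has at least $\ell/\lambda$ points with $x^2-x^1\le\ell$, and all its points with $x^2-x^1\le\ell$ lie in $K(t)$.

**Proposition 5.** *Almost surely on $\mathcal E$, for every $t\in I$, at most a fraction $e^{-\sqrt\ell}$ of the antichains of $NW(t)$ are not regular.*

*Proof.* Use the coordinates $y=(y_1,y_2)=(t-x^1,\ x^2-t)$. Then $NW(t)$ is the rectangle $[0,q]$ with $q=(t,\sigma-t)$, and antichains become increasing sequences. Put
$$\|y\|=y_1+y_2,\qquad\theta(y)=\frac{y_1-y_2}{\|y\|},\qquad\tau(y)=\sqrt{y_1y_2}=\tfrac12\|y\|\sqrt{1-\theta(y)^2}.$$

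Let $y\in[0,z]$, where $z\in[0,q]$ and $\|z\|=s\ge1$. The value $\theta(z)$ is the mean of $\theta(y)$ and $\theta(z-y)$ with weights $\|y\|$ and $\|z-y\|$. The second derivative of $\sqrt{1-\theta^2}$ is at most $-1$, so
$$\tau(z)-\tau(y)-\tau(z-y)\ge\tfrac14\|y\|\,(\theta(y)-\theta(z))^2 .$$
Suppose that
$$\big|\,y_1-y_2-\|y\|\theta(z)\,\big|>\lambda s^{3/4}.\tag{1}$$
Then the difference above is at least $\lambda^2\sqrt s/4$. By superadditivity of $G$ and the definition of $\mathcal E$,
$$F[0,z]-F[0,y]-F[y,z]\ \ge\ G(\lambda^2\sqrt s/4)-6\lambda\sqrt s\ \ge\ \lambda\sqrt s.\tag{2}$$

Given an antichain, draw the polygonal path from $0$ through its points to $q$. Let $s_i=\min(2^i\ell,\sigma)$, for $i=0,1,\dots$ until $\sigma$ is reached, and let $z_i$ be the point of the path with $\|z_i\|=s_i$. The last of these points is $q$. Each $z_i$ has at most $(2n+2)^2$ possible values. Almost surely no point of $\Pi$ lies on a line $x^2-x^1=s_i$, so $N[0,z_i]\,N[z_i,q]\le N[0,q]$.

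At most $N[0,y]\,N[y,z]\,N[z,q]$ antichains have $z_i=z$ and contain a given point $y\in[0,z]$. Discard every antichain that, for some $i$, has a point $y\in[0,z_i]$ satisfying (1) with $z=z_i$. By (2), we discard a fraction at most $n^4e^{-\lambda\sqrt\ell}$.

For the remaining antichains, (1) with $z=z_i$ fails along the whole path up to $z_i$, because the expression inside the absolute value is linear in $y$. Taking $y=z_{i-1}$ gives $|\theta(z_{i-1})-\theta(z_i)|\le2\lambda s_{i-1}^{-1/4}$. These bounds sum to at most $13\lambda\ell^{-1/4}$. Also $|\theta(q)|\le4R/\sigma\le\lambda\ell^{-1/4}$. Hence $|\theta(z_0)|\le14\lambda\ell^{-1/4}$, and every point of the antichain with $\|y\|\le\ell$ has $|y_1-y_2|\le15\lambda\ell^{3/4}<r$. So these points lie in $K(t)$.

Finally, the remaining values $z$ of $z_0$ have $|\theta(z)|\le\frac12$. Thus $\tau(z)\ge0.43\ell$ and $N[0,z]\ge e^{\ell/6}$. The number of antichains with $z_0=z$ and fewer than $\ell/\lambda$ points in $[0,z]$ is at most
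$$(2n+1)^{\ell/\lambda}N[z,q]\le(2n+1)^{\ell/\lambda}e^{-\ell/6}N[0,q].$$
Summed over $z$, this is a fraction at most $e^{-\ell/7}$. The two discarded fractions add up to less than $e^{-\sqrt\ell}$. $\square$

The mean of $H$ increases on $I$. We now show that the random variation of $H$ is too large for $H$ itself to be nearly increasing.

**Proposition 6.** *W.o.p. there are $a<b$ in $I$ with $H(a)-H(b)\ge2\sigma^{1/20}\lambda^{-3}$.*

*Proof.* Let $M=\lfloor R/r\rfloor\ge\sigma^{9/20}\lambda^6/17$. For $0\le j\le M$, put $t_j=\sigma/2-2R+jr$, $H_j=H(t_j)$ and $K_j=K(t_j)$. The tubes $K_j$ are disjoint and lie above the diagonal. Define
$$A_j=NW(t_j)\setminus\bigcup_{i\ne j}K_i,\qquad \tilde H_j=F(A_j)+F(SE(t_j)).$$
All regular antichains of $NW(t_j)$ lie in $A_j$, so $0\le H_j-\tilde H_j\le1$ on $\mathcal E$.

Let $\omega$ be the set of points outside all tubes. Given $\omega$, the variables $\tilde H_j$ are independent. By Markov's inequality, w.o.p. $\omega$ satisfies $P(\mathcal E\mid\omega)\ge0.95$. We condition on such an $\omega$, and put
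$$\delta=\frac1{10\sqrt{\ell r}},\qquad D=\frac{\delta\ell}{2\lambda}=\frac{\sigma^{1/20}\lambda^{-5/2}}{80}.$$

Delete each point of $K_j$ independently with probability $\delta$, and let $\tilde H_j'$ be the new value of $\tilde H_j$. A regular antichain survives with probability at most $e^{-2D}$. So on $\mathcal E$, the expected fraction of the antichains of $A_j$ that survive is at most $e^{-2D}+e^{-\sqrt\ell}\le2e^{-2D}$. Markov's inequality gives
$$P(\tilde H_j-\tilde H'_j\ge D)\ge0.95-2e^{-D}\ge0.9.$$

The relative entropy of the thinned process with respect to the original one is at most $\delta^2\ell r=0.01$. By Pinsker's inequality, their total variation distance is at most $0.1$. We now argue as in [4, Lemma 1.2]. For an open interval $J$ of length $D$,
$$2P(\tilde H_j\in J)-0.1\le P(\tilde H_j\in J)+P(\tilde H_j'\in J)\le1.1,$$
so $P(\tilde H_j\in J)\le0.6$.

It follows that the events $|\tilde H_{2i+1}-\tilde H_{2i}|\ge D/2$ each have probability at least $0.4$. They are independent, and there are at least $M/2$ of them. W.o.p. at least $M/6$ of them occur. If $\mathcal E$ also holds, then
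$$\sum_{j<M}|H_{j+1}-H_j|\ge\frac M6\Big(\frac D2-1\Big)\ge\frac{MD}{13}.$$

On the other hand, $\sqrt{t(\sigma-t)}$ lies between $\sigma/2-8R^2/\sigma$ and $\sigma/2$ for $t\in I$. By Proposition 3, on $\mathcal E$ we have
$$H_M-H_0\le64R^2/\sigma+8\lambda\sqrt\sigma\le72\lambda^2\sqrt\sigma .$$
This is $o(MD)$, because $MD\ge\lambda^{7/2}\sqrt\sigma/1360$. So the downward steps of the sequence $H_j$ sum to at least $MD/27$. One of them is at least $D/27\ge2\sigma^{1/20}\lambda^{-3}$. $\square$

*Proof of Proposition 1.* Take $\sigma=(B\lambda^3)^{20}$. This lies in $[\lambda^{100},\sqrt n]$, and the fall in Proposition 6 is then $2B$. Extend $\Pi$ to the whole positive quadrant. Define $\eta$ and $\rho$ by $\tanh(\eta/2)=2R/\sigma$ and $2\rho\sinh\eta=\sigma$. Then
$$\rho(\cosh\eta-1)=R,\qquad 4R/\sigma\le\eta=o(1),\qquad 1\le\rho\le\frac{\sigma^2}{8R}=\frac w8 .$$

Place the points $u_j=(\rho e^{j\eta},\rho e^{-j\eta})$, for $j\in\mathbb Z$, on a hyperbola. Let $Q_j$ be the rectangle with opposite corners $u_{j-1}$ and $u_{j+1}$. The map
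$$x\mapsto(e^{-j\eta}x^1-\rho e^{-\eta},\ e^{j\eta}x^2-\rho e^{-\eta})$$
preserves area and order. It sends $Q_j$ to $[0,\sigma]^2$ and $u_j$ to $(\sigma/2-R,\ \sigma/2-R)$.

At most $n$ of the rectangles $Q_j$ meet $Q$, so w.o.p. Proposition 6 holds in all of these. For each of them, let the *pin* $z_j$ be the preimage of $(b,b)$. It lies in the interior of $Q_j$, and $z_j\preceq u_j$. For $i<j$ we have $z_i^1\le u_i^1<z_j^1$ and $z_j^2\le u_j^2<z_i^2$, so the pins form an antichain. Define
$$Y=(\Pi\cap Q)\setminus\bigcup_jNE(z_j).$$

The set $Y$ avoids every $NE(u_j)$, since either $z_j$ is defined or $u_j$ lies outside $Q$. A point with $x^1x^2>e^\eta\rho^2$ lies in $NE(u_j)$ for the index $j$ with $u_j^1<x^1\le u_{j+1}^1$. Hence the quadrants $NE(z_j)$ cover $Q\setminus\Gamma$. It follows that $Y\subseteq\Gamma$, and that $Y=A\setminus\bigcup_jNE(z_j)$ is a lower set of every $A$ allowed in the statement.

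Fix a pin $z_j\in Q$. Since the pins form an antichain, $\Pi\cap SW(z_j)\subseteq Y$. Let $\mathcal A$ be the family of lower sets of $Y$ that contain $\Pi\cap SW(z_j)$. We claim that
$$|\mathcal A|\le e^{-2B}N(Y).\tag{3}$$

Work in the lattice of lower sets of the points of $\Pi$ in a large square at the origin that contains $Q$ and $Q_j$. Let $\mathcal B$ consist of the lower sets that contain the points in $SW(u_{j-1})$ and $SW(u_{j+1})$, and avoid $NE(u_{j-1})$, $NE(u_{j+1})$ and $NE(z_j)$. Let $\mathcal B'$ consist of the members of $\mathcal B$ that also contain the points in $SW(z_j)$. Then $\mathcal A\vee\mathcal B\subseteq\mathcal B'$, and $\mathcal A\wedge\mathcal B$ consists of lower sets of $Y$. Daykin's inequality gives $|\mathcal A|/N(Y)\le|\mathcal B'|/|\mathcal B|$.

A member of $\mathcal B$ is a free choice of lower sets in three incomparable blocks: $NW(u_{j-1})$, $Q_j\setminus NE(z_j)$ and $SE(u_{j+1})$. The middle block has at least $e^{H(a)}$ lower sets, because $a<b$. Exactly $e^{H(b)}$ of them give members of $\mathcal B'$. This proves (3).

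Now let $L$ be an exit. A lower set of $A$ that is not contained in $Y$ meets some $NE(z_j)$ with $z_j\in Q$, and so contains $\Pi\cap SW(z_j)$. Therefore $L$ is obtained by removing at most $B/\lambda$ points from a member of the corresponding family $\mathcal A$, namely $L\cup(\Pi\cap SW(z_j))$. W.o.p. $|Y|\le2n^2$. By (3), the fraction of exits is at most
$$n\,(2n^2+1)^{B/\lambda}e^{-2B}\le e^{-B}.\qquad\square$$

## Appendix B

This appendix contains the proof of Theorem 4. We assume that the event $\mathcal E$ of Proposition 4 holds for $X$, with $\sigma=\sqrt n$.

For a rectangle $Q$, form the graph on the lower sets of $X\cap Q$ in which two sets are adjacent if they differ in one point. Let $C(Q)$ be the least constant such that, for all functions $\phi$ with mean $\bar\phi$,
$$\sum_L(\phi(L)-\bar\phi)^2\le C(Q)\,\mathcal D(\phi),\qquad\text{where }\ \mathcal D(\phi)=\sum_{\text{edges }LL'}(\phi(L)-\phi(L'))^2 .$$
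The constant of a Cartesian product of two graphs is the larger of their two constants.

**Proposition 7.** *Let $Q$ have area $a\ge1$, and let $C'$ be the maximum of $C$ over its subrectangles of area at most $a/4$. Then*
$$C(Q)\le(2n+1)^3\exp(8\lambda a^{1/4})\,C'.$$

*Proof.* Move a point along the increasing diagonal of $Q$, together with the horizontal and vertical lines through it. Let the lines pass the points of $X\cap Q$ one crossing at a time, breaking ties arbitrarily. This gives $m+1\le2n+1$ divisions into four blocks. All points lie in the NE block of the first division, and in the SW block of the last. Let $V_j$ be the family of lower sets that contain the SW block and avoid the NE block of division $j$.

Each crossing moves a point out of the NE block or into the SW block, so consecutive families are nested. Every lower set $L$ belongs to some $V_j$: take the first division whose NE block avoids $L$. If it is not the initial one, then $L$ met the previous NE block, and so it contains the SW block, which has not changed.

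The graph on $V_j$ is the product of the graphs of the NW and SE blocks. Both blocks have area $t(1-t)a\le a/4$, where $t\in[0,1]$ is the position along the diagonal. Hence the mean $\phi_j$ of $\phi$ on $V_j$ satisfies $\sum_{V_j}(\phi-\phi_j)^2\le C'\mathcal D(\phi)$. Since $V_j$ and $V_{j+1}$ are nested, this implies
$$\min(|V_j|,|V_{j+1}|)\,(\phi_j-\phi_{j+1})^2\le C'\mathcal D(\phi).$$

On $\mathcal E$, the number $\ln|V_j|$ is within $4\lambda a^{1/4}$ of $2G(\sqrt{t(1-t)a})$, which is unimodal in $t$. Let $V_l$ be the largest family, and put $\Delta=\exp(8\lambda a^{1/4})$. Then $|V_j|\ge|V_i|/\Delta$ whenever $j$ lies between $i$ and $l$. Summing the differences of consecutive means gives $|V_i|(\phi_i-\phi_l)^2\le m^2\Delta C'\mathcal D(\phi)$. Therefore
$$\sum_L(\phi(L)-\bar\phi)^2\le\sum_i\sum_{V_i}(\phi-\phi_l)^2\le(m+1)(1+m^2\Delta)\,C'\mathcal D(\phi).\qquad\square$$

*Proof of Theorem 4.* A rectangle of area at most one has at most $e^{3\lambda}$ lower sets. A connected graph on $v$ vertices has constant at most $v^2$, so such a rectangle has $C\le e^{6\lambda}$. Applying Proposition 7 over $O(\ln n)$ levels, we find that the whole square has $\ln C=O(\lambda n^{1/4})$.

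The binary chain crosses each edge with probability $1/(2n)$, and stays put with probability at least $\frac12$. Its spectral gap is $1/(2nC)$, so after $T$ steps from any state its distance from $\pi$ is at most $2^ne^{-T/(2nC)}$. The lower sets of the top and bottom chains are nested. Hence $P(T^*>T)$ is at most the difference of their expected sizes, which is at most $2n\,2^ne^{-T/(2nC)}$. It follows that the expected value of $T^*$ is $O(n^2C)$. $\square$

## References

[1] N. Alon and J.H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Struct. Algorithms*, 16:277–292, 2000.

[3] F. Brenti. Unimodal, log-concave and Pólya frequency sequences in combinatorics. *Memoirs of the AMS*, 413, 1989.

[4] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47:2140–2171, 2019.

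[5] F.R.K. Chung, R.L. Graham, P. Frankl, and J.B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43:23–37, 1986.

[6] N. Dirr, P.W. Dondl, and M. Scheutzow. Pinning of interfaces in random media. *Interfaces and Free Boundaries*, 13:411–421, 2011.

[7] S. Franz and R. Mulet. The longest increasing subsequence problem revisited. arXiv:2606.01501, 2026.

[8] D.A. Huse and C.L. Henley. Pinning and roughening of domain walls in Ising systems due to random impurities. *Phys. Rev. Lett.*, 54:2708–2711, 1985.

[9] T. Hwa and D.S. Fisher. Anomalous fluctuations of directed polymers in random media. *Phys. Rev. B*, 49:3136–3154, 1994.

[10] V. Lifschitz and B. Pittel. The number of increasing subsequences of the random permutation. *J. Combin. Theory Ser. A*, 31:1–20, 1981.

[11] M. Luby, D. Randall, and A. Sinclair. Markov chain algorithms for planar lattice structures. *SIAM Journal on Computing*, 31:167–192, 2001.

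[12] L.V. Mikheev, B. Drossel, and M. Kardar. Energy barriers to motion of flux lines in random media. *Phys. Rev. Lett.*, 75:1170–1173, 1995.

[13] C.M. Newman. A surface view of first-passage percolation. In *Proceedings of the International Congress of Mathematicians (Zürich, 1994)*, pages 1017–1023, 1995.

[14] C.M. Newman and M.S.T. Piza. Divergence of shape fluctuations in two dimensions. *Annals of Probability*, 23:977–1005, 1995.

[15] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms*, 9:223–252, 1996.

[16] D. Randall and P. Tetali. Analyzing Glauber dynamics by comparison of Markov chains. *J. Math. Phys.*, 41:1598–1615, 2000.

[17] P. Soons and A. Feelders. Exploiting monotonicity constraints in active learning for ordinal classification. Technical Report UU-CS-2014-001, Utrecht University, 2014.

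[18] D.B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Annals of Applied Probability*, 14:274–325, 2004.
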